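# Sharp rates for learning a signal set from binary measurements alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Tachella and Jacques showed that a $k$-dimensional set of signals in $\mathbb R^n$ can be identified from the one-bit outputs of $G$ Gaussian operators with $m$ rows, with error $\mathcal O\big(\frac{k+n/G}{m}\log\frac{nm}{k+n/G}\big)$. We lower this bound to $\mathcal O\big(\frac km\log\frac mk+\frac n{mG}\big)$. For incomplete operators and up to $(m/k)^{\mathcal O(k)}$ of them, we prove that this is the exact worst-case order, logarithm included. When the first term dominates, we also find the exact leading constant. It equals $2.62\ldots$ for subexponentially many operators and then decreases along an explicit curve. Finally, we determine the worst-case error of the reconstruction function built from the identified set. It can be polynomially larger than the identification error, which refutes a conjecture of the same authors.

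## 1 Introduction

Many sensors keep only the sign of each measurement, and clean signals are often unavailable for training. A signal model must then be learned from the binary data. Suppose that signals in an unknown set $\mathcal X\subset\mathbb S^{n-1}$ are observed as
$$y=\operatorname{sign}(A_gx),\qquad g\in\{1,\dots,G\},$$
where $A_1,\dots,A_G\in\mathbb R^{m\times n}$ are independent with i.i.d. standard Gaussian entries. Observations from different operators are unpaired, so the data are the sets $\operatorname{sign}(A_g\mathcal X)$. The largest set producing these data is
$$\hat{\mathcal X}=\{v\in\mathbb S^{n-1}:\ \operatorname{sign}(A_gv)\in\operatorname{sign}(A_g\mathcal X)\ \text{for all }g\}.$$

The main theorem of Tachella and Jacques (2023, Theorem 7) concerns sets of box-counting dimension below $k$. It places $\hat{\mathcal X}$ within distance $\delta$ of $\mathcal X$, with probability $1-\xi$, provided that
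$$m\ge\frac4\delta\Big[\Big(k+\frac nG\Big)\log\frac{54\sqrt n}{\delta}+\frac1G\log\frac1\xi\Big].\tag{1}$$
Their lower bound on $\delta$ has order $n/(mG)$, which leaves open the roles of $k$ and of the logarithm.

With $h=k\log(m/k)$, our contributions are the following.

- We remove the logarithm from the term $n/G$ in (1), remove $n$ from the remaining logarithm, and lower its leading coefficient from $4$ to $2.62\ldots$ (Theorem 3).
- We prove lower bounds that match both terms up to constants (Corollary 4).
- We find the exact asymptotic error when $n/G\ll h$, including for exponentially many operators (Theorem 5).
- We find the exact order of the reconstruction error, and disprove Conjecture 9 of Tachella and Jacques (Theorem 6).

| Worst-case error | Tachella and Jacques | This paper |
|---|---|---|
| Identification, upper bound | $\frac{k+n/G}m\log\frac{nm}{k+n/G}$ | $\frac{h+n/G}m$ |
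| Identification, lower bound | $\frac n{mG}$ | $\frac{h+n/G}m$ |
| Identification, $n/G\ll h$ and $\log G\ll h$ | constant unknown | $(2.62\ldots+o(1))\frac hm$ |
| Reconstruction | first row, conjectured | $\frac{n^{1/3}(h+n/G)^{2/3}}m$, both bounds |

*Table 1: Summary of the bounds. Constants are omitted except in the third row. Section 3 gives the parameter ranges.*

### Related Work

**Unsupervised learning in inverse problems.** For linear measurements, $m>k+n/G$ suffices for exact identification (Tachella, Chen and Davies, 2022). Sechaud et al. (2026) treat saturated measurements. We know of no published improvement of (1).

**Quantized and one-bit sensing.** Recovery in a known set is studied by Jacques et al. (2013), Oymak and Recht (2015), Dirksen and Mendelson (2021), and Chen and Yuan (2024). Lemma 9 is the usual local-width argument of this literature. Cube-root lower bounds for sets containing a small ball appear in Dirksen, Mendelson and Stollenwerk (2022), Dirksen and Strachan (2025), and Chen, Mazumdar and Yuan (2026). Theorem 6 rests on the same effect, which here arises in $\hat{\mathcal X}$ even when $\mathcal X$ is finite.

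**Learning halfspaces.** When $\mathcal X$ is one point, identification is halfspace learning, for which the logarithm-free rate is known (Long, 1995, 2003; Balcan and Long, 2013). We borrow the idea of localization from this work. For a general set, each operator may explain $v$ by a different signal, and this freedom creates the term $h/m$. Our lower bound for that term uses Shannon's random coding idea and a cell-volume computation in the spirit of Gardner (1988).

## 2 Preliminaries

Let $\mathfrak N(\mathcal X,\epsilon)$ be the least number of closed balls of radius $\epsilon$ covering $\mathcal X$. For $k\ge1$ and $0<\epsilon_0\le\frac12$, let $\mathcal C(k,\epsilon_0)$ be the class of nonempty compact sets $\mathcal X\subset\mathbb S^{n-1}$ such that
$$\mathfrak N(\mathcal X,\epsilon)\le\epsilon^{-k}\quad\text{for all }\epsilon<\epsilon_0.$$
This is the covering hypothesis behind (1). We write $\mathcal C_k=\mathcal C(k,\frac12)$, which is contained in all these classes. Throughout,
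$$h=k\log\frac mk,\qquad H=k\log\frac1{\min\{\delta,\epsilon_0\}}.$$

The identification error and the open $\delta$-tube are
$$\Delta(\mathcal X)=\sup_{v\in\hat{\mathcal X}}\operatorname{dist}(v,\mathcal X),\qquad \mathcal X_\delta=\{v\in\mathbb S^{n-1}:\operatorname{dist}(v,\mathcal X)<\delta\}.$$

Let $\Phi$ be the standard normal distribution function, and define
$$\kappa=\sqrt{\tfrac2\pi}\int_0^\infty\log\frac1{\Phi(t)}\,dt,\qquad \Psi(s)=\sqrt{\tfrac2\pi}\int_0^\infty\big(\Phi(t)^{-s}-1\big)dt,\qquad \Lambda(\beta)=\sup_{s>0}\frac{s-\beta}{\Psi(s)}.$$
The function $\Lambda$ is positive and decreasing on $[0,\infty)$. Since $\Psi$ is convex with $\Psi(0)=0$ and $\Psi'(0)=\kappa$, we have $\Lambda(0)=1/\kappa\approx2.62$.

The letter $A$ denotes a single $m\times n$ standard Gaussian matrix with rows $a_i$.

## 3 Model Identification from Binary Observations

### 3.1 Lower Bounds on the Identification Error

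The first bound applies to every set that misses a fixed cap.

**Proposition 1.** *Let $n\ge8$, and let $\mathcal X$ be nonempty and compact with $\mathcal X_{1/2}\ne\mathbb S^{n-1}$. With probability at least $0.9$, $\Delta(\mathcal X)\ge c\min\{1,n/(mG)\}$, where $c>0$ is absolute.*

*Proof.* Put $r=c\min\{1,n/(mG)\}$ with $c\le\frac14$. By connectedness of the sphere, some unit vector $u$ has distance exactly $2r$ from $\mathcal X$. Apply Lemma 8 with every $x_g$ equal to a point of $\mathcal X$ nearest to $u$. Except with probability $27CmGr/n$, it gives $v\in\hat{\mathcal X}$ with $\|v-u\|\le r$, so $\operatorname{dist}(v,\mathcal X)\ge r$. Take $c$ small. ∎

The second bound surrounds a point $u$ by a cloud of signals, so that each operator confuses $u$ with one of them. It is proved in Appendix B.

**Proposition 2.** *Let $\beta\ge0$ and $0<b<\Lambda(\beta)$. There are $c>0$ and $\beta'>\beta$ with the following property. Let $E\subset\mathbb R^n$ be a subspace of dimension $d$, let $u\in E^\perp$ be a unit vector, and suppose $k\le cm$ and $h\le cd$. Then there is a random finite set $\mathcal Y\subset\mathbb S^{n-1}$, independent of the operators, such that:*

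1. *$bh/m\le\|z-u\|\le6h/m$ for all $z\in\mathcal Y$, and $\mathcal Y\cup\{u,x\}\in\mathcal C_k$ for every unit vector $x$;*
2. *for each unit vector $v\in E^\perp$ with $\|v-u\|\le ch/m$,*
$$\mathbb P[\operatorname{sign}(Av)\notin\operatorname{sign}(A\mathcal Y)]\le e^{-\beta'h}.$$

Take $E=u^\perp$ and $v=u$. A union bound over the operators and Fubini's theorem give a deterministic finite set $\mathcal X\in\mathcal C_k$ with
$$\mathbb P[\Delta(\mathcal X)\ge bh/m]\ge\mathbb P[u\in\hat{\mathcal X}]\ge1-Ge^{-\beta'h}.\tag{2}$$
When $u\in\hat{\mathcal X}$, the two fixed sets $\mathcal X$ and $\mathcal X\cup\{u\}$ produce identical data, so no estimator can distinguish them.

### 3.2 A Sufficient Condition for Model Identification

**Theorem 3.** *For every $\eta\in(0,1]$ there are $C_\eta,\delta_\eta>0$ such that the following holds for all $n,m,G$. Let $\mathcal X\in\mathcal C(k,\epsilon_0)$, $0<\delta\le\delta_\eta$ and $0<\xi<1$. If*
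$$m\ge\frac1\delta\Big[\Big(\frac1\kappa+\eta\Big)H+C_\eta\,\frac{n+H+\log(1/\xi)}G\Big],\tag{3}$$
*then $\hat{\mathcal X}\subseteq\mathcal X_\delta$ with probability at least $1-\xi$.*

The proof is in Appendix C. Condition (1) assumes $\delta\le\min\{18\sqrt n\,\epsilon_0,1\}$, and then $H\le k\log(18\sqrt n/\delta)$. Values $\delta>\delta_\eta$ are covered by applying the theorem at $\delta_\eta$. Thus Theorem 3 implies the earlier result up to constants over its whole range of $\delta$.

For the two-sided bounds, fix $\beta\ge0$ and assume
$$m\ge C_0k,\qquad n\ge C_0h,\qquad G\le e^{\beta h}=(m/k)^{\beta k},\tag{4}$$
where $C_0$ is large enough in terms of $\beta$. For incomplete operators ($m\le n$), the first two conditions hold as soon as $m/k$ exceeds a constant.

**Corollary 4.** *Assume (4), and put*
$$\delta_*=\min\Big\{1,\ \frac km\log\frac mk+\frac n{mG}\Big\}.$$
*Every $\mathcal X\in\mathcal C_k$ has $\Delta(\mathcal X)\le C\delta_*$ with probability at least $1-e^{-n}$. Some finite $\mathcal X\in\mathcal C_k$ has $\Delta(\mathcal X)\ge c\delta_*$ with probability at least $0.9$. Here $C$ is absolute and $c>0$ depends only on $\beta$.*

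*Proof.* Take $\eta=1$, $\xi=e^{-n}$ and $\delta=C_1(h+n/G)/m$. If $\delta>\min\{\delta_\eta,\frac12\}$, use $\Delta\le2$. Otherwise $H\le h$, because $\delta\ge k/m$, and (3) holds for large $C_1$. For the lower bound, apply Proposition 1 to a singleton if $n/G\ge h$, and use (2) with $b=\Lambda(\beta)/2$ otherwise. ∎

### 3.3 The Exact Asymptotic Error

**Theorem 5.** *Let $(n,m,G,k)$ vary along a sequence such that*
$$m/k\to\infty,\qquad \log n=o(h),\qquad h=o(n),\qquad n/G=o(h),\qquad \frac{\log G}h\to\beta\in[0,\infty).$$
*Then*
$$\sup_{\mathcal X\in\mathcal C_k}\mathbb P\Big[\Delta(\mathcal X)>b\,\frac km\log\frac mk\Big]\longrightarrow\begin{cases}1,&0<b<\Lambda(\beta),\\0,&b>\Lambda(\beta).\end{cases}$$

The proof is in Appendix C. For instance, $k=\sqrt n$, $m=\lfloor n/2\rfloor$ and $G=n$ satisfy the hypotheses with $\beta=0$. In particular, the coefficient $1/\kappa$ in (3) cannot be lowered.

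A plain union bound over the signals cannot give a coefficient below $\pi$, since one row separates two points at angle $\delta$ with probability $\delta/\pi$. We reach $1/\kappa<\pi$ by first conditioning on the distances from the test point to the hyperplanes. When $G$ is exponentially large, a few operators have unusually many hyperplanes near that point, and $\Lambda(\beta)$ measures the resulting gain.

### 3.4 Learning to Reconstruct

Let $S_{g,x}=\{v\in\mathbb S^{n-1}:\operatorname{sign}(A_gv)=\operatorname{sign}(A_gx)\}$. The reconstruction function $\hat f$ of Tachella and Jacques returns the centroid of $S_{g,x}\cap\hat{\mathcal X}$ with respect to the norm, and they measure its error by the radius of that set, defined as half its diameter. Accordingly, we read the centroid as the centre of the smallest enclosing ball, and set
$$\rho(\mathcal X)=\max_g\sup_{x\in\mathcal X}\operatorname{radius}(S_{g,x}\cap\hat{\mathcal X}).$$
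Their Conjecture 9 predicts an error of $\mathcal O\big(\frac{k+n/G}m\log\frac{nm}{k+n/G}\big)$.

**Theorem 6.** *Assume (4), and put*
$$\rho_*=\min\Big\{1,\ \frac{n^{1/3}(h+n/G)^{2/3}}m\Big\}.$$
*For every $\mathcal X\in\mathcal C_k$, with probability at least $1-2e^{-h}$, each set $S_{g,x}\cap\hat{\mathcal X}$ with $x\in\mathcal X$ lies within distance $C\rho_*$ of $x$. Some finite $\mathcal X\in\mathcal C_k$ has $\rho(\mathcal X)\ge c\rho_*$ with probability at least $0.9$. The constants depend only on $\beta$.*

**Example.** Take $k=1$, $m=\lfloor n/2\rfloor$ and $G=n$. The conjectured error is $\mathcal O(\frac{\log n}n)$, whereas the worst-case radius has order $(\frac{\log n}n)^{2/3}$. Appendix D proves Theorem 6 and shows that, in this example, $\hat f$ makes an error of the latter order on a signal of $\mathcal X$. The conjectured bound therefore fails on $\mathcal C_1$.

## 4 Conclusions and Future Work

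In the range (4), the ambient dimension contributes $n/(mG)$ to the worst-case identification error, and the signal dimension contributes $\frac km\log\frac mk$. We have found the exact constant of the second term but not that of the first. Particular sets, such as subspaces, may have smaller errors. The lower bound in Theorem 6 concerns $\hat f$, and does not exclude better reconstruction functions learned from the same data.

## Appendix A. Technical Lemmas

The symbols $\gamma,\gamma'$ denote independent standard Gaussian variables or vectors. We use Gaussian concentration, Dudley's inequality and Chevet's inequality (Vershynin, 2018), together with the following facts.

- **Chernoff.** A sum $\Sigma$ of independent $[0,1]$-valued variables satisfies $\mathbb P[\Sigma\le\mathbb E\Sigma-t]\le e^{-t^2/(2\mathbb E\Sigma)}$, and $\mathbb P[\Sigma>2\mu]\le e^{-\mu/3}$ for $\mu\ge\mathbb E\Sigma$.
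- **Singular values.** A $p\times d$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt p+t$. If $p\le d$, its least singular value is at least $\sqrt d-\sqrt p-t$. Each bound fails with probability at most $e^{-t^2/2}$.
- **Šidák (1967).** A centred Gaussian vector $V$ satisfies $\mathbb P[|V_i|<t_i\ \forall i]\ge\prod_i\mathbb P[|V_i|<t_i]$.
- **Shifts.** If $T=-T$, then $\mathbb P[\gamma\in w+T]\ge e^{-\|w\|^2/2}\,\mathbb P[\gamma\in T]$.
- **Gordon's theorem**, in the form of Thrampoulidis, Oymak and Hassibi (2015). For a standard Gaussian matrix $B$, compact ranges of $z$ and $w$, and continuous $\psi$,
$$\mathbb P\big[\min_z\max_w\big(z^\top Bw+\psi(z,w)\big)<0\big]\le2\,\mathbb P\big[\min_z\max_w\big(\|z\|\gamma^\top w+\|w\|\gamma'^\top z+\psi(z,w)\big)\le0\big].$$

The first lemma is a standard consequence of Gordon's theorem.

**Lemma 7.** *Let $B\in\mathbb R^{p\times d}$ be standard Gaussian, let $\mathcal P\subset\mathbb R^p$ be nonempty, closed and convex, and let $r>0$. With $\gamma\in\mathbb R^d$ and $\gamma'\in\mathbb R^p$,*
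$$\mathbb P[\text{no }w\text{ with }\|w\|\le r\text{ has }Bw\in\mathcal P]\le2\,\mathbb P[\operatorname{dist}(r\gamma',\mathcal P)\ge r\|\gamma\|].$$

*Proof.* Suppose first that $\mathcal P$ is compact, with support function $\psi$. On the left-hand event, strict separation gives $\min_{\|z\|=1}\max_{\|w\|=r}(z^\top Bw+\psi(z))<0$. The comparison quantity in Gordon's theorem is
$$r\|\gamma\|+\min_{\|z\|=1}\big(r\gamma'^\top z+\psi(z)\big)\ge r\|\gamma\|-\operatorname{dist}(-r\gamma',\mathcal P).$$
This proves the compact case. In general, intersect $\mathcal P$ with increasing balls and pass to the limit. ∎

**Lemma 8.** *Let $F\subset\mathbb R^n$ be a subspace of dimension $d\ge8$, and let $r>0$. Let $u,x_1,\dots,x_G$ be unit vectors in a two-dimensional subspace $P\subset F$, with $\|x_g-u\|\le\frac12$. Except with probability*
$$\frac{Cm}{r^2d}\sum_g\big(r+\|x_g-u\|\big)^3,$$
*there is a unit vector $v\in F$ with $\|v-u\|\le r$ and $\operatorname{sign}(A_gv)=\operatorname{sign}(A_gx_g)$ for all $g$.*

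*Proof.* Condition on the restrictions of the operators to $P$. We seek $w\in F\cap P^\perp$ with $\|w\|\le r$ such that each row $a$ of each $A_g$ satisfies
$$\operatorname{sign}(a^\top x_g)\,(a^\top u+a^\top w)\ge\tfrac12|a^\top x_g|.$$
The right side is almost surely positive, so $v=(u+w)/\|u+w\|$ then has the required properties.

The constraints say that the vector $(a^\top w)_a$ lies in a product $\mathcal P$ of half-lines. Let $\alpha$ be the angle between $u$ and $x_g$, and put $t=|a^\top x_g|$ and $\sigma^2=r^2+\sin^2\alpha$. Unconditionally, the contribution of row $a$ to $\operatorname{dist}(r\gamma',\mathcal P)^2$ has the law of $\big((\frac12-\cos\alpha)t+\sigma\zeta\big)_+^2$, where $\zeta$ is standard normal and independent of $t$.

Since $\cos\alpha\ge\frac78$ and $t$ has density at most one, the mean of this contribution is at most
$$\int_0^\infty\mathbb E(\sigma\zeta-t/4)_+^2\,dt\le C\sigma^3\le C(r+\|x_g-u\|)^3.$$
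Apply Lemma 7, average over the conditioning, and use Markov's inequality with $\mathbb E\|\gamma\|^{-2}=1/(d-4)$ for $\gamma\in\mathbb R^{d-2}$. ∎

**Lemma 9.** *Fix $\tau\in(0,\frac14)$ and $K\ge1$, and let $\delta$ be small enough in terms of $\tau,K$. Every $\mathcal X\in\mathcal C(k,\epsilon_0)$ has a subset $Q$ with $\log|Q|\le(1+\tau)H$ and a map $q:\mathcal X\to Q$ with $\|x-q(x)\|\le\delta$, such that the following holds. If $\delta\le r\le1$ and $H\le Krm$, then with probability at least $1-e^{-Krm}$,*
$$\#\{i:|a_i^\top(x-q(x))|>\tau r\}\le\tau rm\quad\text{for all }x\in\mathcal X.$$

*Proof.* Put $\epsilon=\min\{\delta,\epsilon_0\}^{1+\tau}\le\delta^\tau r$. Choose a $2\epsilon$-net $Q\subset\mathcal X$ of size at most $\epsilon^{-k}$, and let $q$ be a nearest-point map. The set $T=\{x-q(x):x\in\mathcal X\}$ has norms at most $2\epsilon$, and $\mathfrak N(T,t)\le t^{-2k}$ for $t\le\epsilon$. By Dudley's inequality, its Gaussian width is at most $C\epsilon\sqrt H$.

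Let $j=\lfloor\tau rm\rfloor+1$ and $V=\sup_{z\in T}\max_{|J|=j}\|A_Jz\|$, where $A_J$ keeps the rows in $J$. Chevet's inequality gives
$$\mathbb EV\le C\epsilon\big(\sqrt H+\sqrt{j\log(em/j)}\big)\le Cr\sqrt j\,\delta^\tau\Big(\sqrt{K/\tau}+\sqrt{\log\tfrac e{\tau\delta}}\Big)\le\tfrac12\tau r\sqrt j$$
for small $\delta$. Failure of the claim implies $V>\tau r\sqrt j$. As $V$ is $2\epsilon$-Lipschitz in $A$, this has probability at most $\exp(-\tau^3\delta^{-2\tau}rm/32)\le e^{-Krm}$. ∎

## Appendix B. Lower Bound Proof

We first estimate the probability that a random perturbation of $u$ falls in the cell of $v$.

**Lemma 10.** *Fix $s>0$, $K\ge1$ and $\tau\in(0,\frac14)$. There is $c>0$ with the following property. Let $E$ be a subspace of dimension $d$, let $0<\delta<1$, and suppose that $\lambda=\delta m$ satisfies $1/c\le\lambda\le cd$. Let $u,v\in E^\perp$ be unit vectors with $\|u-v\|\le c\delta$. For $Z\sim\mathcal N(0,I_E/d)$, put*
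$$\mu(A)=\mathbb P_Z\big[\operatorname{sign}(A(u+\delta Z))=\operatorname{sign}(Av),\ |\|Z\|-1|\le\tau\big].$$
*Then, for $0\le\ell\le K$,*
$$\mathbb P\big[\mu(A)<e^{-(\ell+\tau)\lambda}\big]\le e^{-(s\ell-\Psi(s)-\tau)\lambda}+e^{-K\lambda}.$$

*Proof.* Put $\varepsilon=\tau/4$ and $\nu=48K/\varepsilon$. We choose $L\ge12K$ large in terms of $\nu$, and then $c$ small. Call a probability *negligible* if it is at most an absolute constant times $e^{-2K\lambda}$. Since $\lambda\le cd$, this includes every bound $2e^{-c'd}$ with $c'>0$ fixed before $c$.

Change the signs of the rows so that $a_i^\top v>0$. Let $\theta_i=a_i^\top u/\delta$, and let $\tilde a_i$ be the projection of $a_i$ on $E$. The $\tilde a_i$ are i.i.d. standard Gaussian and independent of the $\theta_i$. The two sign vectors agree if
$$\tilde a_i^\top Z>-\theta_i\quad\text{for all }i.\tag{5}$$

*Step 1: the thresholds.* On $(0,\infty)$, the density of $\theta_i$ is at most $\sqrt{2/\pi}\,\delta$. If $u\neq v$, let $R_i$ be the length of the projection of $a_i$ on $\operatorname{span}(u,v)$. The event $\theta_i<0$ has probability at most $c\delta$, is independent of $R_i$, and implies $|\theta_i|\le cR_i$. If $u=v$, it does not occur.

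Put $\bar\theta_i=\min\{\theta_i,2\theta_i\}$. For small $c$,
$$\mathbb E\,\Phi(\bar\theta_i)^{-s}\le1+\delta\Psi(s)+c\delta\,\mathbb E\,\Phi(-2cR_i)^{-s}\le1+\delta(\Psi(s)+\tau).$$
By Markov's inequality, except with probability $e^{-(s\ell-\Psi(s)-\tau)\lambda}$,
$$\prod_i\Phi(\bar\theta_i)\ge e^{-\ell\lambda}.\tag{6}$$

Let $I=\{i:\theta_i\le L\}$. The means of $|I|$ and of $\sum_{i\notin I}(L/\theta_i)^4$ are at most $L\lambda$ and $L\lambda/3$. By Chernoff's bound, except with negligible probability,
$$|I|\le2L\lambda,\qquad\sum_{i\notin I}\theta_i^{-4}\le\lambda/L^3.\tag{7}$$
Fix thresholds satisfying (6) and (7).

*Step 2: the rows in $I$.* Put $\varepsilon'=\varepsilon/(6L)$. Except with negligible probability, the matrix with rows $\tilde a_i/\sqrt d$, $i\in I$, has all singular values in $[1-\varepsilon',1+\varepsilon']$. Fix such rows. Let $E_0$ be their span and $E_1$ its orthogonal complement in $E$. Then $\dim E_0\le2Lcd$ and $\dim E_1\ge d/2$. Write $Z=Z_0+Z_1$ accordingly.

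The density of $(\tilde a_i^\top Z_0)_{i\in I}$ is at least $\big(\frac{1-\varepsilon'}{1+\varepsilon'}\big)^{|I|}\ge e^{-\varepsilon\lambda}$ times that of $\mathcal N(0,(1-\varepsilon')^2\mathrm{Id})$. Hence the constraints (5) with $i\in I$ hold with probability at least
$$e^{-\varepsilon\lambda}\prod_{i\in I}\Phi\Big(\frac{\theta_i}{1-\varepsilon'}\Big)\ge e^{-(\ell+\varepsilon)\lambda}.$$
Let $W$ be the set of $z\in E_0$ that satisfy these constraints and $\|z\|^2\le1/(2\nu)$. For small $c$, the norm condition fails with probability at most $e^{-c'd}$, with $c'=c'(\nu)>0$. Therefore
$$\mathbb P[Z_0\in W]\ge\tfrac12e^{-(\ell+\varepsilon)\lambda}.\tag{8}$$

*Step 3: the other rows.* Let $T=\{w\in E_1:|\tilde a_i^\top w|<\theta_i/2\ \forall i\notin I\}$. We have $\mathbb P[|\gamma|<t]^{-\nu}\le1+C_\nu t^{-\nu}$ for all $t>0$, and $\mathbb E(\|\tilde a_i\|/\sqrt d)^\nu\le C_\nu$. Šidák's inequality and (7) give, for large $L$,
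$$\mathbb E\big(\mathbb P_Z[Z_1\in T]^{-\nu}\big)\le\prod_{i\notin I}(1+C'_\nu\theta_i^{-4})\le e^\lambda.$$
Thus $\mathbb P_Z[Z_1\in T]\ge e^{-\varepsilon\lambda}$, except with negligible probability.

Now fix $z\in W$ and put $r^2=\varepsilon\lambda/d\le1/(2\nu)$. We claim that, except with negligible probability, some $w\in E_1$ satisfies
$$\|w\|\le r,\qquad|\tilde a_i^\top(z+w)|\le\theta_i/2\quad(i\notin I).\tag{9}$$
The restrictions of these rows to $E_1$ are independent of the numbers $\tilde a_i^\top z$. So Lemma 7 applies conditionally, with a box $\mathcal P$ for which
$$V:=\operatorname{dist}(r\gamma',\mathcal P)^2=\sum_{i\notin I}\big(|\tilde a_i^\top z+r\gamma'_i|-\theta_i/2\big)_+^2.$$
The variables $\tilde a_i^\top z+r\gamma_i'$ are independent centred Gaussians of variance at most $1/\nu$. Hence
$$\mathbb Ee^{\nu V/4}\le\prod_{i\notin I}\mathbb Ee^{(|\gamma_i'|-\theta_i/2)_+^2/4}\le\prod_{i\notin I}(1+C\theta_i^{-4})\le e^\lambda.$$
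It follows that $\mathbb P[V\ge\varepsilon\lambda/4]\le e^{\lambda-3K\lambda}$. For $\gamma\in E_1$, the probability that $r^2\|\gamma\|^2<\varepsilon\lambda/4$ is also negligible. This proves the claim.

If (9) holds and $Z_1\in w+T$, then $z+Z_1$ satisfies all of (5). By the shift inequality,
$$\mathbb P_Z[Z_1\in w+T]\ge e^{-dr^2/2}e^{-\varepsilon\lambda}\ge e^{-2\varepsilon\lambda}.$$

*Step 4: averaging.* By Fubini's theorem and Markov's inequality, except with negligible probability, the points $z$ for which Step 3 succeeds carry at least half of the mass of $W$. With (8), this gives
$$\mu(A)\ge\tfrac14e^{-(\ell+3\varepsilon)\lambda}-2e^{-c'\tau^2d}\ge e^{-(\ell+\tau)\lambda}.$$
The negligible probabilities sum to at most $e^{-K\lambda}$, since $\lambda\ge1/c$. ∎

*Proof of Proposition 2.* Choose $b<b_1<\Lambda(\beta)$ and $s>0$ with $s-b_1\Psi(s)>\beta$. Take $\tau$ so small that $(1-2\tau)b_1\ge b$, $\ell:=1/b_1-2\tau>0$, and
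$$\beta'':=b_1(s\ell-\Psi(s)-\tau)>\beta.$$
Set $K=\max\{1,1/b_1,\beta''/b_1\}$, $\delta=b_1h/m$ and $N=\lfloor(2\delta)^{-k}\rfloor-2$. As $m/k\to\infty$, we have $\delta\to0$, $h\to\infty$ and $\log N=(1-o(1))h$, uniformly in $k\ge1$.

Draw $N$ independent copies of $Z$ and keep those with $|\|Z\|-1|\le\tau$. Let $\mathcal Y$ consist of the corresponding points $(u+\delta Z)/\|u+\delta Z\|$. For small $\delta$, their distances from $u$ lie in $[(1-2\tau)\delta,2\delta]\subset[bh/m,6h/m]$.

If $2\delta\le\epsilon<\frac12$, then $2\le\epsilon^{-k}$ balls of radius $\epsilon$ cover $\mathcal Y\cup\{u,x\}$. If $\epsilon<2\delta$, then $N+2\le\epsilon^{-k}$ balls do. This proves property 1.

Apply Lemma 10 with $\lambda=b_1h$. The probability in property 2 is at most
$$\mathbb E(1-\mu(A))^N\le2e^{-\beta''h}+\exp\big(-Ne^{-(1-\tau b_1)h}\big).$$
For any fixed $\beta'\in(\beta,\beta'')$, this is at most $e^{-\beta'h}$ once $m/k$ is large. ∎

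## Appendix C. Model Identification Proofs

Fix $\tau\in(0,\frac14)$ and a scale $r$. We say that $A$ *rejects* a unit vector $u$ if, for every $x\in\mathcal X$, at least $\tau rm$ rows satisfy
$$4\tau r\le|a_i^\top u|\le r/\tau,\qquad(a_i^\top u)(a_i^\top x)<0.\tag{10}$$
If $\operatorname{sign}(Av)=\operatorname{sign}(Ax)$, each such row has $|a_i^\top(v-u)|\ge4\tau r$.

Define
$$p_\tau(t)=\Phi\big(-(1+\tau)(t+\tau)\big),\qquad f_\tau(t)=-\log\big(1-(1-\tau)p_\tau(t)\big)\,\mathbf 1_{[4\tau,1/\tau]}(t).$$
We have $0\le f_\tau\le\log2$, and $f_\tau$ increases to $-\log\Phi$ on $(0,\infty)$ as $\tau\downarrow0$. Put $\theta_i=|a_i^\top u|/r$ and $\Sigma=\sum_if_\tau(\theta_i)$.

**Lemma 11.** *Under the hypotheses of Lemma 9, suppose that $r\le\tau^2$ and $\operatorname{dist}(u,\mathcal X)\ge r$. Then*
$$\mathbb P[A\text{ rejects }u]\ge\big(1-e^{-\sqrt\tau\,rm}\big)\,\mathbb P\big[\Sigma\ge(1+\tau)H+3\sqrt\tau\,rm\big]-e^{-Krm}.$$

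*Proof.* Condition on $Au$. For $q\in Q$, let $V_q$ count the rows with $\theta_i\in[4\tau,1/\tau]$ and $\operatorname{sign}(a_i^\top u)\,a_i^\top q<-\tau r$. If $\alpha\ge r$ is the angle between $u$ and $q$, then
$$\operatorname{sign}(a_i^\top u)\,a_i^\top q=r\theta_i\cos\alpha+\gamma_i\sin\alpha,$$
with independent standard normal $\gamma_i$.

Each row with $\theta_i\in[4\tau,1/\tau]$ is counted with probability at least $p_\tau(\theta_i)$. If $\sin\alpha\ge\sin r$, this follows from $\sin r\ge r/(1+\tau)$. Otherwise $\alpha>\pi-r$, so $r\theta_i\cos\alpha\le-2\tau r$ and the probability is at least $\frac12$.

It follows that $\mathbb E[\tau^{V_q}\mid Au]\le e^{-\Sigma}$. Using $\tau\log(1/\tau)\le\sqrt\tau$, we obtain
$$\mathbb P[\exists q\in Q:V_q<2\tau rm\mid Au]\le\exp\big((1+\tau)H+2\sqrt\tau\,rm-\Sigma\big).$$
Suppose that all $V_q\ge2\tau rm$ and that the event of Lemma 9 holds. Replacing $q(x)$ by $x$ then loses at most $\tau rm$ of the counted rows, and the remaining ones satisfy (10). ∎

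The next lemma excludes a whole ball around $u$. Its radius is a constant multiple of $r$ when $rmG\ge n$, which is what removes the logarithm from the term $n/G$.

**Lemma 12.** *For $\eta\in(0,1]$ there are $\tau\in(0,\frac14)$ and $\delta_\eta\in(0,\tau^2]$ with the following property. Let $\mathcal X\in\mathcal C(k,\epsilon_0)$, $\delta\le\delta_\eta$, $\delta\le r\le\tau^2$ and $rm\ge(1/\kappa+\eta)H$. Let $u$ be a unit vector with $\operatorname{dist}(u,\mathcal X)\ge r$, and put $M=mG$. With probability at least $1-3e^{-\tau rM/8}$,*
$$\operatorname{dist}(u,\hat{\mathcal X})>\tfrac12\tau^2r\min\{1,\sqrt{rM/n}\}.$$

*Proof.* Since $r\le\tau^2$,
$$\kappa_\tau rm\le\mathbb E\Sigma\le rm,\qquad\text{where }\ \kappa_\tau=e^{-\tau^2/2}\sqrt{\tfrac2\pi}\int f_\tau\ \to\ \kappa\quad(\tau\to0).$$
Choose $\tau$ such that $\frac{1+\tau}{1/\kappa+\eta}+4\sqrt\tau\le\kappa_\tau$. The threshold in Lemma 11 is then at most $\mathbb E\Sigma-\sqrt\tau\,rm$. By Chernoff's bound and Lemma 11 with $K=1$, one operator fails to reject $u$ with probability at most $3e^{-\tau rm/2}$.

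For small $\delta_\eta$, the quantity $rm\ge\log(1/\delta)$ is large. By independence, at least $G/2$ operators reject $u$, except with probability
$$2^G(3e^{-\tau rm/2})^{G/2}\le e^{-\tau rM/8}.$$

Let $B$ consist of all rows $a$, from all operators, with $|a^\top u|\le r/\tau$. Their number $p$ is at most $2rM/\tau$, except with probability $e^{-rM/3}$. Given the values $a^\top u$, the restriction of $B$ to $u^\perp$ is standard Gaussian, and $\|Bu\|\le\sqrt p$. Except with further probability $e^{-rM/2}$, we therefore have
$$\|B\|\le\sqrt n+2\sqrt p+\sqrt{rM}\le5\sqrt{\max\{n,rM\}/\tau}.$$

Now let $v\in\hat{\mathcal X}$. Each rejecting operator supplies at least $\tau rm$ rows of $B$ with $|a^\top(v-u)|\ge4\tau r$. Hence
$$8\tau^3r^3M\le\|B(v-u)\|^2\le\frac{25}\tau\max\{n,rM\}\,\|v-u\|^2.$$
The claim follows because $8/25>1/4$. ∎

*Proof of Theorem 3.* Take $\tau,\delta_\eta$ from Lemma 12 and $Q$ from Lemma 9. Let $r_j=2^j\delta$ for $0\le j\le J$, where $\tau^2/2<r_J\le\tau^2$. Partition $\mathbb S^{n-1}\setminus\mathcal X_\delta$ into
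$$U_j=\{v:r_j\le\operatorname{dist}(v,\mathcal X)<2r_j\}\quad(j<J),\qquad U_J=\{v:\operatorname{dist}(v,\mathcal X)\ge r_J\}.$$
For $j<J$, the set $U_j$ is covered by the balls of radius $3r_j$ centred on $Q$. The set $U_J$ lies in the unit ball. By volume comparison, each $U_j$ contains a $\frac12\tau^2r_j$-net of itself with at most $e^{2H}(13/\tau^4)^n$ points.

Condition (3), with $C_\eta\ge1$, gives $r_jM\ge n$ and $r_jm\ge(1/\kappa+\eta)H$. Apply Lemma 12 at scale $r_j$ to every point of the $j$th net. This yields
$$\mathbb P[\hat{\mathcal X}\not\subseteq\mathcal X_\delta]\le3e^{2H}\Big(\frac{13}{\tau^4}\Big)^n\sum_{j\ge0}e^{-\tau2^j\delta M/8}\le6e^{2H}\Big(\frac{13}{\tau^4}\Big)^ne^{-\tau\delta M/8}.$$
By (3), the right side is at most $\xi$ when $C_\eta$ is large. ∎

*Proof of Theorem 5.* For $b<\Lambda(\beta)$, apply (2) with a slightly larger value of $b$, and note that $Ge^{-\beta'h}\to0$.

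Let $b>\Lambda(\beta)$ and $\delta=bh/m$. Then $\delta\to0$ and $H=(1+o(1))h$. If $\beta=0$, Theorem 3 applies with $\eta<b-1/\kappa$ and $\xi=e^{-h}$, because $(n+H+h)/G=o(h)$.

Suppose now that $\beta>0$. The assumption on $b$ gives $s-b\Psi(s)<\beta$ for all $s\ge0$. Since $\Psi$ grows superlinearly, the supremum over $s$ is also below $\beta$. Put
$$\Psi_\tau(s)=\sqrt{\tfrac2\pi}\int(e^{sf_\tau(t)}-1)\,dt,\qquad\ell_\tau=1+2\tau+3b\sqrt\tau.$$
For $s\ge0$, the functions $\Psi_\tau$ grow superlinearly and increase to $\Psi$ locally uniformly as $\tau\downarrow0$. We can therefore fix $\tau$ and $\beta_1$ with
$$\sup_{s\ge0}\big(s(\ell_\tau+\tau)-b\Psi_\tau(s)\big)<\beta_1<\beta.$$

Take $r=\delta$. For every real $s$,
$$\frac1h\log\mathbb Ee^{s\Sigma}=\frac mh\log\Big(1+\delta\sqrt{\tfrac2\pi}\int(e^{sf_\tau(t)}-1)e^{-\delta^2t^2/2}dt\Big)\longrightarrow b\Psi_\tau(s).$$
The limit is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $\Sigma/h$ satisfies a large deviation principle with speed $h$, whose rate function is the Legendre transform of $b\Psi_\tau$. Its lower bound on $(\ell_\tau,\infty)$ gives $\mathbb P[\Sigma>\ell_\tau h]\ge e^{-\beta_1h}$ eventually.

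Apply Lemma 11 with $Kb\ge\beta+2$, and use $\mathbb P[\|A\|_F>2\sqrt{mn}]\le e^{-mn/2}$. Uniformly in $\mathcal X\in\mathcal C_k$ and in unit vectors $u\notin\mathcal X_\delta$, we eventually have
$$\mathbb P\big[A\text{ rejects }u\text{ and }\|A\|_F\le2\sqrt{mn}\big]\ge\tfrac12e^{-\beta_1h}.$$
By (10), a single such operator excludes from $\hat{\mathcal X}$ all points within $\tau\delta/\sqrt{mn}$ of $u$.

The set $\mathbb S^{n-1}\setminus\mathcal X_\delta$ contains a net of this radius whose cardinality has logarithm $\mathcal O(n\log(mn))$. This is $e^{o(h)}$, since $\log n=o(h)$ and $\log m\le2h$. By independence of the operators,
$$\mathbb P[\hat{\mathcal X}\not\subseteq\mathcal X_\delta]\le\exp\big(e^{o(h)}-\tfrac12Ge^{-\beta_1h}\big)\longrightarrow0.\qquad∎$$

## Appendix D. Reconstruction Proof

*Proof of Theorem 6.* Put $D=\max\{h,n/G\}\le n$, so that $\rho_*$ is comparable to $\min\{1,n^{1/3}D^{2/3}/m\}$.

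*Upper bound.* Take $\eta=1$, with $\tau,\delta_\eta$ as in Lemma 12. Set
$$\delta=C_1D/m,\qquad r=C_2n^{1/3}D^{2/3}/m,$$
where $C_1$ is large and $C_2\ge4C_1/\tau^2$. If $r>\delta_\eta$, the claim is trivial. Otherwise $\delta\le r\le\delta_\eta$ and $H\le h$, and Theorem 3 gives $\hat{\mathcal X}\subseteq\mathcal X_\delta$ except with probability $e^{-n}$.

Let $Q$ be the net of Lemma 9. For each $q\in Q$ and each $g$, apply Lemma 12 to the single operator $A_g$, the point $q$, and the set $\{x\in\mathcal X:\|x-q\|\ge r\}$, if it is nonempty. The excluded radius is
$$\tfrac12\tau^2\min\{r,\sqrt{r^3m/n}\}\ge\tfrac12\tau^2C_2D/m\ge2\delta.$$
For large $C_2$, all these applications succeed except with probability $3e^{(2+\beta)h}e^{-\tau C_2h/8}\le e^{-h}$.

Let $v\in S_{g,x}\cap\hat{\mathcal X}$. Some $q\in Q$ is within $2\delta$ of $v$. The exclusion for this $q$ and $g$ forces $\|x-q\|<r$. Hence $\|v-x\|\le r+2\delta\le2r$.

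*Lower bound.* For a small constant $c_0$, set
$$t=c_0\min\{1,n^{1/3}D^{2/3}/m\},\qquad r=\tfrac t2(D/n)^{1/3}\le\min\{t/2,\ c_0D/m\}.$$
Let $F$ be a subspace of dimension $\lceil n/2\rceil$, and choose unit vectors $u,x\in F$ with $\|u-x\|=t$. It suffices to find $v\in S_{1,x}\cap\hat{\mathcal X}$ with $\|v-u\|\le r$, for a set $\mathcal X$ containing $x$. Then $\|v-x\|\ge t/2$, so $\rho(\mathcal X)\ge t/4$.

If $D=n/G$, take $\mathcal X=\{u,x\}$. Apply Lemma 8 with $x_1=x$ and $x_g=u$ for $g\ge2$. Since $Gr^3=t^3/8$, it provides $v$ except with probability
$$\frac{C'mt^3}{r^2n}=\frac{4C'mt}{n^{1/3}D^{2/3}}\le4C'c_0.$$

If $D=h$, take $\mathcal X=\mathcal Y\cup\{x\}$, where $\mathcal Y$ comes from Proposition 2 with $E=F^\perp$ and $b=\Lambda(\beta)/2$. Apply Lemma 8 to $A_1$ alone. With the same failure bound, it gives a unit vector $v\in F\cap S_{1,x}$ with $\|v-u\|\le r\le c_0h/m$. Choosing the solution $w$ of least norm in that lemma makes $v$ a function of $A_1$.

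Conditionally on $A_1$, Proposition 2 gives $\operatorname{sign}(A_gv)\in\operatorname{sign}(A_g\mathcal Y)$ for all $g\ge2$, except with probability $e^{-(\beta'-\beta)h}$. On this event $v\in\hat{\mathcal X}$. The total failure probability is at most $0.1$ for small $c_0$ and large $C_0$. Fubini's theorem then fixes a deterministic $\mathcal Y$. ∎

**The error of $\hat f$ in the Example.** There (4) holds with $\beta=2$, $t$ has order $(\frac{\log n}n)^{2/3}$, and $D/m=o(t)$. By Corollary 4 and property 1 of Proposition 2, with probability at least $1-e^{-n}$ all of $\hat{\mathcal X}$ lies within $o(t)$ of $\{u,x\}$. The smallest ball enclosing $S_{1,x}\cap\hat{\mathcal X}$ then has radius at most $t/2+o(t)$. It contains the point $v$ constructed above, and $\|v-x\|=t-o(t)$. Consequently, with probability at least $0.9-e^{-n}$,
$$\|\hat f(\operatorname{sign}(A_1x))-x\|\ge t/2-o(t).$$
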